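# A Recursive Reach and Bound Algorithm, Almost Linear in the Depth, for Acyclic Networks with Monotone Costs-to-Go

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Reach and Bound algorithm of Bailey, Smith and Alden finds a path of bounded error in an acyclic dynamic programming network with nonnegative arc costs and optimal costs-to-go that are nonincreasing in the topological order. Its error bound is a sum over all iterations. Keeping this sum small can require expanding a constant fraction of the nodes, even when every path has at most two arcs. Under the same assumptions, we give a deterministic algorithm that finds a path within a factor $1+\varepsilon$ of optimal, for $0<\varepsilon\le1$, using $O(\varepsilon^{-1}He^{3\sqrt{\ln H}})=H^{1+o(1)}/\varepsilon$ node expansions. Here $H$ is the largest number of arcs on a path from the origin. The bound does not depend on the number of nodes or the magnitudes of the costs, and it improves asymptotically on the $O(H^2/\varepsilon)$ bound of state-space trimming. For $H\ge2$ and $\varepsilon\le1/14$, every algorithm that generates the network by expanding nodes, including a randomized one, needs $\Omega(H/\varepsilon)$ expansions in the worst case.

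**Keywords:** Dynamic Programming Networks, Shortest Path Problem, Pruning, Approximation Schemes

## 1 Introduction

When a dynamic program (DP) is generated as it is solved, a pruning rule should control both the error of the solution and the number of nodes expanded. Bailey, Smith and Alden [4] control the error for acyclic networks with nonnegative costs and monotone costs-to-go. We control both quantities for the same class of networks.

Our algorithm, Recursive Reach and Bound, charges pruning errors to the arcs of the path that survives. It obtains relative error $\varepsilon$ with $H^{1+o(1)}/\varepsilon$ expansions, where $H$ is the depth of the network, and it returns a lower bound that certifies this accuracy. Neither $H$ nor the optimal cost has to be known in advance. Section 2 reviews earlier pruning methods. Section 3 presents the algorithm and shows that its worst-case number of expansions is optimal up to the factor $H^{o(1)}$. Section 4 illustrates the result on capacity expansion.

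## 2 Node Pruning

We use the setting of [4]. The network has nodes $0,1,\ldots,n$, with origin $0$ and destination $n\ge1$. Each arc $(i,k)$ satisfies $i<k$ and has a cost $c_{ik}\ge0$. The set of successors of $i$ is $succ(i)$. A path $p$ has cost $l(p)$ and consists of $|p|$ arcs. We need three further quantities.

- $g(i)$ is the least cost of a path from $i$ to $n$, the *optimal cost-to-go*.
- $f^*=g(0)$ is the optimal cost, which is assumed finite.
- $H$ is the largest number of arcs on a path from the origin, the *depth* of the network.

The only structural assumption is that of [4]:

**(A1)** $g(k)\le g(i)$ whenever $i<k$.

In particular, every node has a path to $n$. No relation is assumed between the arcs leaving different nodes.

An algorithm starts with the origin. To *expand* a node $i$ is to generate $succ(i)$ and the costs of the corresponding arcs. Only the origin and previously generated nodes can be expanded. The algorithm can compare generated nodes in the topological order and can recognize $n$, but it has no access to $g$. We measure work by the number of expansions, counting repeated expansions of a node separately.

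Exact pruning goes back to Gilmore and Gomory [7]. Denardo and Fox [5] studied it together with reaching, and Smith [11] applied it to capacity expansion. Reach and Bound [4], the closest predecessor of this paper, permits an error at each pruning step.

A second line of work bounds the number of states by rounding costs. Examples are the schemes of Ibarra and Kim [10] and Hassin [9], and the general trimming framework of Woeginger [12]. Halman et al. [8] and Alon and Halman [1] give related schemes for staged DPs whose costs-to-go are monotone within each stage. Trimming can be applied under A1 by treating the number of arcs on a path as its stage. For each stage and each cost interval of length about $\varepsilon f^*/H$, one keeps the path ending at the largest node. Once $f^*$ is known within a constant factor, this takes $O(H^2/\varepsilon)$ expansions. We know of no better previous bound in terms of $H$ and $\varepsilon$ for this class.

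Faster bicriteria schemes were recently found for restricted shortest paths by Ashvinkumar, Bernstein and Karczmarz [3] and by Ashvinkumar [2]. They work with an explicitly given graph and additive resources, and they relax the resource constraint. In our setting the network is implicit and the states are only ordered.

Three earlier ideas enter our algorithm. The first is cost rounding, as above. The second is to store a lower bound alongside a representative path and to keep the lower bound valid when paths are merged, as in the A\*pex algorithm of Zhang et al. [13]. The third is a recursion over ranges of labels, in which a call either clears its range or returns progress of another kind. A recursion of this general form appears in the shortest path algorithm of Duan et al. [6]. Here the other kind of progress is a path with many arcs, and these arcs pay for further pruning.

### 2.1 The Cost of ε-Pruning

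Reach and Bound keeps the cost $v_k$ of the best path found to each generated node $k$, and it starts from $s_0=0$. After expanding $s_i$, it computes the least label $\mu_i$ among generated nodes larger than $s_i$. It then selects as $s_{i+1}$ the largest such node whose label is at most $\mu_i+\varepsilon_{i+1}$, where $\varepsilon_{i+1}\ge0$ is chosen by the user. It stops when it selects $n$. The main result of [4, Sections 3.1.1–3.1.2] is that the resulting path $p$ satisfies

$$
l(p)-f^*\;\le\;\sum_i\bigl(v_{s_{i+1}}-\mu_i\bigr)\;\le\;\sum_i\varepsilon_{i+1}. \tag{1}
$$

How to divide a total error allowance among the $\varepsilon_i$ is left open there. The following example shows that no division turns (1) into a work bound in terms of depth and relative error.

**Proposition 1** *For each $n\ge2$ there is a network satisfying A1, with $H=2$ and $f^*\le3/2$, on which the middle expression in (1) exceeds $1/2$ unless Reach and Bound expands at least $n/2$ nodes. This holds for every choice of the $\varepsilon_i$, adaptive or not.*

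**Proof.** For $0<k<n$, take an arc $(0,k)$ of cost $k/n$ and an arc $(k,n)$ of cost $1$. Then $g(k)=1$ for these $k$ and $g(0)=1+1/n$, so A1 holds. The labels are $v_k=k/n$ for $0<k<n$, and $v_n>1$ once $n$ is generated. If $s_i\le n-2$, then $\mu_i=(s_i+1)/n$, and hence

$$
v_{s_{i+1}}-\mu_i\ge (s_{i+1}-s_i-1)/n .
$$

If $s_i=n-1$, both sides are zero. Summing over a run with $Q$ expansions gives at least $(n-Q)/n$. □

### 2.2 Pruning with Lower-Bound Labels

Fix a cost unit $\delta>0$. From now on, a *label* is a pair $\lambda=(u,p)$, where $u$ is a nonnegative integer called the *level* and $p$ is a path from the origin. The *node* of the label, $x(\lambda)$, is the last node of $p$. The label is *terminal* if $x(\lambda)=n$. Define

$$
\varphi(\lambda)=\delta u+g(x(\lambda)),\qquad \operatorname{err}(\lambda)=l(p)/\delta-u .
$$

For a finite set $X$ of labels, let $\varphi(X)=\min_{\lambda\in X}\varphi(\lambda)$, with $\varphi(\emptyset)=\infty$. The function $\varphi$ is used only in the analysis. We will maintain a set with $\varphi(X)\le f^*$, while keeping $\operatorname{err}$ at most a fixed multiple of the number of arcs.

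There are two operations on labels.

- To *expand* a nonterminal label $(u,p)$ with node $i$, expand $i$ and form the labels $(u+\lfloor c_{ik}/\delta\rfloor,\;pk)$ for $k\in succ(i)$. Here $pk$ is $p$ followed by $k$.
- For a nonempty set $X$ whose levels are all at least $a$, let $\operatorname{Merge}(X,a)=(a,p)$, where $p$ is the path of a label of $X$ with the largest node. Ties are broken arbitrarily.

**Lemma 1** *(i) If expanding $\lambda$ produces the set $S$, then $\varphi(S)\le\varphi(\lambda)$, and $\operatorname{err}(\lambda')\le\operatorname{err}(\lambda)+1$ for every $\lambda'\in S$.*

*(ii) Suppose the levels of $X$ lie in $[a,a+W)$, and let $\lambda\in X$ be the label whose path is kept in $\lambda'=\operatorname{Merge}(X,a)$. Then $\varphi(\lambda')\le\varphi(X)$ and $\operatorname{err}(\lambda')\le\operatorname{err}(\lambda)+W$.*

**Proof.** For (i), let $i=x(\lambda)$ and choose $k\in succ(i)$ with $g(i)=c_{ik}+g(k)$. Since $\delta\lfloor c_{ik}/\delta\rfloor\le c_{ik}$, the new label at $k$ has $\varphi$-value at most $\varphi(\lambda)$. Along any arc of cost $c$, the increase in $\operatorname{err}$ is $c/\delta-\lfloor c/\delta\rfloor<1$.

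For (ii), every label of $X$ has level at least $a$ and node at most $x(\lambda')$. Thus A1 gives $\varphi(\lambda')\le\varphi(X)$. The path of $\lambda$ is unchanged, and its level falls by less than $W$. □

## 3 Recursive Reach and Bound

One could repeatedly merge the labels of least level and expand the result. However, an arc of cost less than $\delta$ does not raise the level, so a single level may take up to $H$ expansions. With about $H/\varepsilon$ levels, this again gives the bound $H^2/\varepsilon$.

A level can take many expansions only if some path gains many arcs there. Since no path has more than $H$ arcs, we can allow an error of about $\varepsilon f^*/H$ for each arc. If $\delta$ is much smaller than this, a path that has just gained many arcs has a large unused allowance. We therefore set such paths aside and continue with the remaining labels. We then merge the paths that were set aside, and we use the allowance of the survivor to continue with one label at a time. Applying this idea at a sequence of scales gives the algorithm.

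### 3.1 The Advance Procedure

Fix an integer $B\ge2$. The procedure $\operatorname{Advance}(j,a,X)$ takes integers $j,a\ge0$ and a nonempty set $X$ of nonterminal labels with levels in $[a,a+B^j)$. A label is *finished* for this call if it is terminal or has level at least $a+B^j$. The call returns a pair $(Y,Z)$ of sets of labels.

If $j=0$, the procedure expands $\operatorname{Merge}(X,a)$ and lets $Y$ be the set of finished labels produced. If the set $S$ of other labels produced is empty, then $Z=\emptyset$. Otherwise $Z=\{\operatorname{Merge}(S,a)\}$.

If $j\ge1$, put $w=B^{j-1}$ and proceed as follows.

**Procedure Advance$(j,a,X)$**

1. Set $Y=X$ and $D=\emptyset$. For $m=0,1,\ldots,B-1$, remove from $Y$ the set $X_m$ of nonterminal labels with levels in $[a+mw,\,a+(m+1)w)$. If $X_m\ne\emptyset$, compute $(Y',Z')=\operatorname{Advance}(j-1,a+mw,X_m)$, and add $Y'$ to $Y$ and $Z'$ to $D$ before moving to the next $m$.

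2. If $D=\emptyset$, return $(Y,\emptyset)$. Otherwise set $z=\operatorname{Merge}(D,a)$, $b=a$ and $q=1$.

3. Compute $(Y',Z')=\operatorname{Advance}(j-1,b,\{z\})$. If $Z'=\emptyset$, go to Step 5.

4. Discard $Y'$, replace $z$ by the label in $Z'$, and increase $q$ by one. If $q=B$, return $(Y,\{\operatorname{Merge}(\{z\},a)\})$. Otherwise go to Step 3.

5. Add to $Y$ the labels of $Y'$ that are terminal or have level at least $a+B^j$. Let $S$ be the rest of $Y'$. If $S=\emptyset$, return $(Y,\emptyset)$. Otherwise increase $b$ by $w$, set $z=\operatorname{Merge}(S,b)$, and go to Step 3.

#### 3.1.1 Counting Expansions

Each repetition of Step 3 increases either $b$ or $q$, and neither quantity ever decreases. The number of recursive calls is therefore linear in $B$.

**Lemma 2** *The call $\operatorname{Advance}(j,a,X)$ is well defined and makes at most $(3B)^j$ expansions. All labels of $Y$ are finished. The set $Z$ is either empty or consists of one nonterminal label of level $a$. For $j\ge1$, Steps 2, 4 and 5 together perform at most $B+1$ merges, each on labels with levels in $[a,a+B^j)$.*

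**Proof.** The case $j=0$ is immediate. Let $j\ge1$ and assume the lemma for $j-1$.

The calls in Step 1 have valid inputs by construction. After iteration $m$, every nonterminal label in $Y$ has level at least $a+(m+1)w$. Hence all labels of $Y$ are finished at the end of Step 1, and only finished labels are added later. The labels of $D$ are nonterminal and have levels in $[a,a+B^j)$.

Whenever Step 3 is entered, $z$ is nonterminal and has level $b$, where

$$
b\in\{a,\,a+w,\,\ldots,\,a+(B-1)w\}.
$$

This holds after Step 2, and Step 4 preserves it by the induction hypothesis. In Step 5, before $b$ is increased, the labels of $S$ are nonterminal and have levels in $[b+w,\,a+B^j)$. If $S\neq\emptyset$, the merge is therefore valid and the new value of $b$ is less than $a+B^j$. This proves the assertion about $z$, and the claim about $Z$ follows.

It also follows that Step 5 leads back to Step 3 at most $B-1$ times. Step 4 does so at most $B-2$ times. Thus Step 3 is executed at most $2B-2$ times. Including Step 1, there are fewer than $3B$ recursive calls, which gives the bound on expansions. Finally, there is at most one merge in Step 2, at most one in Step 4, and at most $B-1$ in Step 5. □

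#### 3.1.2 Bounding the Error

The merges in Steps 2, 4 and 5 may each increase $\operatorname{err}$ by nearly $B^j$. They are applied only to paths that have gained at least $B^{j-1}$ arcs during the current call, so their cost per arc is small. Define

$$
K_j=1+jB(B+1).
$$

**Proposition 2** *Let $(Y,Z)=\operatorname{Advance}(j,a,X)$. For each $\lambda'\in Y\cup Z$ there are $\lambda\in X$ and $k\ge0$ such that the path of $\lambda'$ extends the path of $\lambda$ by $k$ arcs and*

$$
\operatorname{err}(\lambda')\le\operatorname{err}(\lambda)+K_jk . \tag{2}
$$

*If $\lambda'\in Z$, then in addition $k\ge B^j$.*

**Proof.** If $j=0$, all merged labels already have level $a$, so the merges do not change $\operatorname{err}$. The claim follows from Lemma 1(i) with $k=1$.

Let $j\ge1$, and trace $\lambda'$ backward through the call. The predecessor of a label returned by a recursive call is the input label supplied by the induction hypothesis. The predecessor of a label formed by a merge in Step 2, 4 or 5 is the label whose path was kept. This produces a sequence of labels leading from some $\lambda\in X$ to $\lambda'$. Let $k$ be the total number of arcs added along it. By the induction hypothesis, the recursive calls in the sequence increase $\operatorname{err}$ by at most $K_{j-1}k$ in total.

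If the sequence contains no merge, then $\lambda'$ was placed in $Y$ during Step 1, and (2) follows from $K_{j-1}\le K_j$.

Otherwise the first merge in the sequence is that of Step 2. The label preceding it belongs to $D$, so it was returned in a set $Z'$. By the induction hypothesis, that call added at least $B^{j-1}$ arcs. Hence $k\ge B^{j-1}$. By Lemmas 1(ii) and 2, the merges increase $\operatorname{err}$ by at most

$$
(B+1)B^j=B(B+1)B^{j-1}\le B(B+1)k .
$$

Adding $K_{j-1}k$ gives (2).

Finally, suppose $\lambda'\in Z$. Every call in Step 3 has the single input label $z$, so the sequence passes through all successive values of $z$. It therefore includes the $B-1$ calls that led to Step 4, as well as the call in Step 1 that produced the selected label of $D$. Each of these $B$ calls added at least $B^{j-1}$ arcs, so $k\ge B^j$. □

Using this result, we show that the procedure preserves the lower bound, although Step 4 discards labels.

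**Proposition 3** *If $(Y,Z)=\operatorname{Advance}(j,a,X)$, then $\varphi(Y\cup Z)\le\varphi(X)$.*

**Proof.** For $j=0$ this follows from Lemma 1. Let $j\ge1$. By the induction hypothesis, $\varphi(Y\cup D)$ does not increase during Step 1. This settles the case $D=\emptyset$. Otherwise Lemma 1(ii) shows that after Step 2,

$$
\varphi(Y\cup\{z\})\le\varphi(X). \tag{3}
$$

Suppose (3) holds when Step 3 is entered.

If $Z'=\{z'\}$, then $z$ and $z'$ both have level $b$. By Proposition 2, the path of $z'$ extends that of $z$, so $x(z')\ge x(z)$. Assumption A1 gives $\varphi(z')\le\varphi(z)$. Thus Step 4 preserves (3) without using $Y'$. If Step 4 returns, its merge cannot increase $\varphi$.

If $Z'=\emptyset$, the induction hypothesis gives $\varphi(Y')\le\varphi(z)$. Step 5 adds part of $Y'$ to $Y$ and merges the rest, if any. By Lemma 1(ii), it either preserves (3) or returns a set $Y$ with $\varphi(Y)\le\varphi(X)$. □

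### 3.2 Recursive Reach and Bound Algorithm

As in [4], the user specifies a total allowable error $E>0$. The algorithm calls Advance at a scale $t$ so large that no path can gain $B^t$ arcs. The variable $h$ is its current guess for the depth.

**Recursive Reach and Bound Algorithm**

1. Set $h=1$.

2. Set $\sigma=\sqrt{(\ln3)(\ln h)/2}$ and $B=\lfloor e^{\sigma}\rfloor+1$. Let $t$ be the least integer with $B^t>h$, and set $\delta=E/(K_th)$. Let $X$ consist of the label of level $0$ whose path is the origin alone.

3. Select a label $(u,p)\in X$ of least level. If it is terminal, stop and return $p$ and $L=\delta u$.

4. Set $a=B^t\lfloor u/B^t\rfloor$. Remove from $X$ the set $X'$ of nonterminal labels with levels in $[a,a+B^t)$, and compute $(Y,Z)=\operatorname{Advance}(t,a,X')$. If this call creates a path with more than $h$ arcs, abandon it, double $h$, and go to Step 2. Otherwise add $Y$ to $X$ and go to Step 3.

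**Theorem 1** *In an acyclic network with nonnegative costs satisfying A1, Recursive Reach and Bound returns a path $p$ from $0$ to $n$ and a number $L$ such that*

$$
L\le f^*\le l(p)\le L+E .
$$

*It makes $O\bigl((1+f^*/E)\,He^{2.97\sqrt{\ln H}}\bigr)$ expansions, where the implied constant is absolute.*

**Proof.** Consider the trial with a fixed value of $h$. If a call in Step 4 is not abandoned, then $Z=\emptyset$, because by Proposition 2 a label in $Z$ would have at least $B^t>h$ arcs. The initial label has $\varphi=f^*$ and $\operatorname{err}=0$. Propositions 2 and 3 therefore show that, whenever Step 3 is entered,

$$
\varphi(X)\le f^*\qquad\text{and}\qquad \operatorname{err}(u',p')\le K_t|p'|\le K_th\quad\text{for all }(u',p')\in X .
$$

In particular, $X\ne\emptyset$. Since $g\ge0$, the least level $u$ in $X$ satisfies

$$
\delta u\le\varphi(X)\le f^*. \tag{4}
$$

If the algorithm stops, then $L\le f^*$ by (4), and

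$$
f^*\le l(p)=\delta u+\delta\operatorname{err}(u,p)\le L+\delta K_th=L+E .
$$

Next we count expansions. After a completed Step 4, every nonterminal label of $X$ has level at least $a+B^t$. The successive values of $a$ in a trial are thus distinct nonnegative multiples of $B^t$, and by (4) they are at most $f^*/\delta$. The minimality of $t$ gives $B^t\le Bh\le K_th$. By Lemma 2, the number of expansions in the trial, including any abandoned call, is at most

$$
\Bigl(1+\frac{f^*}{\delta B^t}\Bigr)(3B)^t
=3^t\Bigl(B^t+\frac{K_thf^*}{E}\Bigr)
\le 3^tK_t\,h\Bigl(1+\frac{f^*}{E}\Bigr). \tag{5}
$$

For $h=1$, the factor $3^tK_t$ is a constant. For $h\ge2$ we have $e^\sigma<B\le2e^\sigma$ and

$$
t\le1+\frac{\ln h}{\sigma}=1+\frac{2\sigma}{\ln3}.
$$

Hence $3^t\le3e^{2\sigma}$ and $K_t=O((1+\sigma)e^{2\sigma})$. Since $4\sigma=\sqrt{8\ln3}\,\sqrt{\ln h}$ and $\sqrt{8\ln3}<2.97$,

$$
3^tK_t=O\bigl(e^{2.97\sqrt{\ln h}}\bigr).
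$$

A trial with $h\ge H$ is never abandoned. The algorithm therefore stops, and the values of $h$ that it tries are powers of two smaller than $2H$. Summing (5) over these values and using $\sqrt{\ln(2H)}\le\sqrt{\ln H}+1$ completes the proof. □

#### 3.2.1 Relative Error

To obtain relative error $\varepsilon$, we need a value of $E$ close to $\varepsilon f^*$. Under A1, a single greedy path locates $f^*$ within a factor $H$, and a doubling search then suffices.

**Theorem 2** *For acyclic networks with nonnegative costs satisfying A1, there is a deterministic algorithm that, given $0<\varepsilon\le1$, returns a path $p$ from $0$ to $n$ and a number $L'$ such that*

$$
L'\le f^*\le l(p)\le(1+\varepsilon)L' .
$$

*It makes $O\bigl(\varepsilon^{-1}He^{3\sqrt{\ln H}}\bigr)$ expansions and requires no prior knowledge of $H$ or $f^*$.*

**Proof.** Starting at the origin, follow a cheapest outgoing arc until $n$ is reached. This takes at most $H$ expansions. Let $p_0$ be the resulting path and $M$ its largest arc cost. The cheapest arc leaving a node $i$ costs at most $g(i)$, and $g(i)\le f^*$ by A1. Therefore

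$$
M\le f^*\le l(p_0)\le HM .
$$

If $M=0$, return $p_0$ and $L'=0$.

Otherwise set $\Gamma=M$ and run Recursive Reach and Bound with $E=\varepsilon\Gamma$. If Step 3 ever selects a level $u$ with $\delta u>2\Gamma$, interrupt the run, double $\Gamma$, and start again. By (4), an interruption implies $f^*>2\Gamma$. Thus $\Gamma\le f^*$ holds throughout, and at most $1+\log_2H$ values of $\Gamma$ are used.

In each run, Advance is called from Step 4 only with $\delta a\le2\Gamma$. The count (5) therefore holds with $2\Gamma$ in place of $f^*$, and the run makes $O(\varepsilon^{-1}He^{2.97\sqrt{\ln H}})$ expansions. Since $1+\log_2H=O(e^{0.03\sqrt{\ln H}})$, the total is as stated.

The last run returns $p$ and $L\le f^*$ with $l(p)\le L+\varepsilon\Gamma$. Take $L'=\max\{L,\Gamma\}$. □

### 3.3 A Lower Bound on Expansions

The next result shows that neither the exponent of $H$ nor that of $1/\varepsilon$ in Theorem 2 can be reduced below one.

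**Theorem 3** *Let $H\ge2$ and $0<\varepsilon\le1/14$. Consider a possibly randomized algorithm in the expansion model of Section 2. Suppose that on every network of depth $H$ with nonnegative costs satisfying A1, it makes at most $Q$ expansions and, with probability at least $2/3$, returns a path from $0$ to $n$ of cost at most $(1+\varepsilon)f^*$. Then*

$$
Q\ge\frac{H-1}{6\varepsilon}.
$$

**Proof.** Put $\eta=2\varepsilon$ and $m=\lfloor1/\eta\rfloor-1$. Between the origin and the destination, place $m$ disjoint chains of $H-1$ nodes each, numbered one chain after another. Arcs within a chain cost zero. The origin is joined to the first node of chain $i$ at cost $i\eta$, and the last node of chain $i$ is joined to the destination at cost $1-i\eta$. Call this network $\mathcal N_0$.

For $1\le r\le m$, obtain $\mathcal N_r$ by lowering the cost of the arc from chain $r$ to the destination to $1-(r+1)\eta$. This cost is nonnegative by the choice of $m$.

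All these networks have depth $H$. The cost-to-go on a chain equals the cost of its arc to the destination. These costs are nonincreasing in $i$ and are at most $1-\eta\le g(0)$, so A1 holds. In $\mathcal N_r$ with $r\ge1$, the path through chain $r$ costs $1-\eta$, and every other path to the destination costs $1$. Since $(1+\varepsilon)(1-\eta)<1$, the algorithm must return the path through chain $r$.

Fix the random choices of the algorithm and run it on $\mathcal N_0$. To expand the last node of a chain, it must expand all $H-1$ nodes of that chain. It therefore does so for at most $Q/(H-1)$ chains. If $r$ is neither one of these chains nor the chain it returns, then the run on $\mathcal N_r$ is identical and fails. Averaging over the random choices and a uniformly chosen $r$ gives

$$
\frac23\le\frac{Q/(H-1)+1}{m}.
$$

Since $m\ge1/(2\varepsilon)-2$ and $\varepsilon\le1/14$,

$$
\frac{Q}{H-1}\ge\frac1{3\varepsilon}-\frac73\ge\frac1{6\varepsilon}. \qquad\square
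$$

## 4 Application to Single Location Capacity Expansion

Consider the finite-horizon problem treated in [4, 11]. Demand for additional capacity is a continuous, strictly increasing function $d(\tau)$ with $d(0)=0$, and it must be met up to a horizon $T>0$. There are finitely many facility types. Type $k$ has capacity $\kappa_k>0$ and cost $F_k>0$, and costs are discounted at rate $r\ge0$. A facility is installed whenever the existing capacity runs out.

The nodes are the attainable total capacities $y<d(T)$, in increasing order, followed by one destination representing all capacities of at least $d(T)$. Installing type $k$ at node $y$ costs $F_ke^{-rd^{-1}(y)}$ and leads to $y+\kappa_k$. Among parallel arcs we keep a cheapest one.

Suppose $y<y'$. Any sequence of installations that is feasible from $y$ is also feasible from $y'$, possibly after truncation, and each installation occurs no earlier. Hence A1 holds. Moreover,

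$$
H\le\Bigl\lceil d(T)\big/\min_k\kappa_k\Bigr\rceil .
$$

Theorem 2 gives a plan within a factor $1+\varepsilon$ of optimal after expanding $O(\varepsilon^{-1}He^{3\sqrt{\ln H}})$ installation epochs, however many distinct total capacities are attainable.

This bound is useful when the facility sizes have no large common divisor, so that there are far more than $H$ nodes. In the numerical example of [4], every size is a multiple of the smallest. The number of nodes is then about $H$, and our worst-case bound gives no saving.

## 5 Conclusions

For acyclic networks with nonnegative costs satisfying A1, the summed error bound of Reach and Bound can be replaced by a guarantee on both accuracy and work. For $H\ge2$ and $\varepsilon\le1/14$, the worst-case number of expansions needed for relative error $\varepsilon$ lies between $\Omega(H/\varepsilon)$ and $O(\varepsilon^{-1}He^{3\sqrt{\ln H}})$. The upper bound is deterministic, and the lower bound also holds for randomized algorithms.

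The improvement over $O(H^2/\varepsilon)$ is asymptotic, and we have not tested the algorithm computationally. Whether the factor $e^{3\sqrt{\ln H}}$ can be replaced by a polylogarithmic or constant factor remains open.
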